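\documentclass[]{IEEEtran}

\usepackage[compress]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\par\noindent\textit{Proof:}\ }{\hfill$\square$\par\smallskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\allowdisplaybreaks

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\LDP}{{\rm LDP}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multi-Parameter Estimation Under Quantum Local Differential Privacy:
Which Sample Complexity Curves Occur and How Well They Can Be Computed}
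\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the number of copies needed to estimate $m$ parameters when every copy
passes through the same $\epsilon$-locally differentially private quantum
channel. The data is a qudit of dimension $d$ with a classical label of any
finite size, the channel is optimized over all finite output dimensions, and
estimators are locally unbiased and considered in the high-accuracy limit. For
$0<\epsilon\leq 1$, we determine all possible dependences of the sample
complexity on $\epsilon$, up to universal constants. A curve $g$ occurs if and
only if $g$ is non-increasing, $\epsilon^2g$ is non-decreasing, and
$\epsilon^2 g$ is constant for $\epsilon\leq\min\{m,d\}^{-1/2}$. Below this
threshold, a convex program gives the order of the sample complexity of every
model, and gives the exact constant as $\epsilon\to0$. Above it, the familiar
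$\epsilon^{-2}$ law can fail completely: for some models, the budgets
$d^{-1/2}$ and $d$ cost the same up to a constant. We also show that, for every
fixed $d$ and $\epsilon\leq1$, the best factor within which an algorithm can
approximate the sample complexity is $\Theta(1+d\epsilon^2)$. The convex program
attains this factor, and improving on it by more than a universal constant would
decide the halting problem.
\end{abstract}

\section{Introduction}
In the local model of differential privacy~\cite{dwork,kasi,djw}, each record is
randomized before an analyst sees it. For classical data and privacy budgets
$\epsilon\leq1$, the statistical price is well understood. Fisher information
contracts by a factor of order $\epsilon^2$~\cite{barnes}, the difficulty of a
scalar problem is governed by total variation~\cite{duchiruan}, and the
difficulty of answering many linear queries non-interactively is governed by a
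factorization norm, which is the value of a semidefinite program~\cite{enu}. Two
working rules follow. Halving the budget quadruples the number of samples, and
the cost of a given problem can be calculated in advance, at least roughly.

Local privacy has a natural definition for quantum
channels~\cite{hirche,angrisani}. Farokhi~\cite{farokhi} showed that the optimal
sample complexity for a scalar parameter of a qubit scales as $\epsilon^{-2}$ on
$0<\epsilon<1$, under a non-degeneracy assumption. He left open the role of the
dimension and the multi-parameter regime. A dimension-free scalar bound is
reported in~\cite{senge}, and the estimation of one observable is treated
in~\cite{nbl}. Several parameters have been considered for private classical
records~\cite{shi} and for locally gentle measurements~\cite{bjs}. For classical
inputs, quantum outputs improve the constants~\cite{nam}, and
Yoshida~\cite{yoshida} found optimal mechanisms as $\epsilon\to0$ for a class of
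symmetric utilities. On the computational side, NP-hardness is known for the
design of classical private channels~\cite{mary} and for deciding whether the
multi-parameter quantum Fisher information is attainable~\cite{conlon}. Without
privacy, the asymptotic cost of multi-parameter estimation with joint
measurements is given by a semidefinite program~\cite{albarelli}.

This paper determines how much of the two working rules survives for quantum data
with many parameters. We consider $m$ parameters encoded in a $d$-dimensional
qudit and a classical label, both of which are private. One channel, with any
finite output dimension, is applied to every copy, and the outputs may be
measured jointly. Let $\N(\epsilon)/\alpha$ be the optimal number of copies for
locally unbiased estimation with total variance $\alpha\to0$. We associate with
each model the value $\Gamma$ of a convex program. Theorem~\ref{thm:band} shows
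that, for $0<\epsilon\leq1$ and up to universal constants,
\begin{align}\label{eqn:band}
\Gamma\epsilon^{-2}\lesssim \N(\epsilon)\lesssim
\Gamma\left(\epsilon^{-2}+\min\{m,d\}\right).
\end{align}
Both rules therefore hold for $\epsilon\leq\min\{m,d\}^{-1/2}$. The two main
results show that both break down beyond this point, by the full amount
that~\eqref{eqn:band} allows.
\begin{itemize}
\item Theorem~\ref{thm:curves} classifies the functions $\N$ on $(0,1]$, up to
universal constants, for every $m$ and $d$. Apart from~\eqref{eqn:band}, the only
restrictions are that $\N$ is non-increasing and $\epsilon^2\N$ is
non-decreasing. Above the threshold, every power law $\epsilon^{-s}$ with
$0\leq s\leq2$ occurs.
\item Theorem~\ref{thm:compute} shows that, for fixed $d$ and $\epsilon\leq 1$,
with $m$ and the label size unrestricted, no algorithm narrows~\eqref{eqn:band}
by more than a universal constant. In particular, multi-parameter models admit no
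computable upper and lower bounds that match up to logarithms of $d$.
\end{itemize}
The cause of both effects is complete positivity. Below the threshold it can be
arranged at a constant cost, and above the threshold it can be a stronger
constraint than privacy. The threshold $d^{-1/2}$ differs from the threshold of
order $1/d$ below which every private channel breaks entanglement~\cite{bnl}.

The proofs use random matrix estimates of Haagerup and
Thorbj{\o}rnsen~\cite{ht99,ht05} and Buchholz~\cite{buchholz}, and the theorem
$\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}. The outline of the reduction, in which a
few large coordinates are decoded and the others are handled by a central limit
argument, follows classical hardness proofs such as~\cite{brs}. Other borrowed
ideas are credited where they appear.

Section~\ref{sec:prelim} fixes notation and puts private channels in a convenient
form. Section~\ref{sec:results} contains the three theorems, and
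Section~\ref{sec:conc} lists open questions. Four auxiliary lemmas are proved in
the appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Complexity Notation}
We write $f\lesssim g$ if $f\leq Cg$ for a universal constant $C$, and
$f\asymp g$ if also $g\lesssim f$. Universal constants do not depend on
$\epsilon$, $m$, $d$, or the model.

\subsection{Density Operators}
All Hilbert spaces are finite-dimensional. The operators on $\H$ form the set
$\L(\H)$, and $M_n$ is the set of complex $n\times n$ matrices, with matrix units
$E_{jk}$. A state is a density operator. The symbol $\tau$ denotes the normalized
trace on any matrix algebra, $\|A\|$ is the operator norm, and
$\|A\|_\tau^2=\tau(A^\dag A)$. The Euclidean norm of a vector $x$ is $|x|$.

\begin{definition}
An $(m,d)$-model is a differentiable family of block-diagonal states
$\rho_\lambda$ on $\H=\bigoplus_z\H_z$, where $\dim\H_z\leq d$ and $\lambda$
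ranges over a neighborhood of $0\in\R^m$. The derivatives
$X_i=\partial\rho_\lambda/\partial\lambda_i|_{\lambda=0}$ are assumed to be
linearly independent.
\end{definition}

The index $z$ is the classical label. One block gives an ordinary qudit model,
and $d=1$ gives a classical model.

The Choi matrix of a linear map $\Phi:M_d\to M_n$ is
$J=\sum_{j,k}E_{jk}\otimes\Phi(E_{jk})$. The map is completely positive if and
only if $J\succeq0$, and
\begin{align}\label{eqn:choi}
(\tau\otimes{\rm id})\big(J(B^\top\otimes I)\big)=\Phi(B/d).
\end{align}

A $d\times d$ GUE matrix is $G=d^{-1}\sum_Pg_PP$, where $P$ runs over a
$\tau$-orthonormal basis of the Hermitian matrices and the $g_P$ are independent
standard Gaussians. Thus $\Ex G^2=I$, and $\langle\psi|G|\psi\rangle$ has
variance $1/d$ for every unit vector $\psi$. For independent GUE matrices, a
union bound over a $\frac12$-net of vectors $x$ and a $\frac14$-net of vectors
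$\psi$ gives
\begin{align}\label{eqn:net}
\Pr\Big\{\sup_{|x|=1}\Big\|\sum_{i=1}^mx_iG_i\Big\|>u\Big\}
\leq2\cdot5^m9^{2d}e^{-du^2/32}.
\end{align}

\subsection{Quantum Fisher Information}
Let $\sigma\succ0$ be a state with eigenvalues $s_j$, and let $\Delta$ be
Hermitian. In an eigenbasis of $\sigma$, set
\begin{align*}
\|\Delta\|_\sigma^2:=\sum_{j,l}\frac{2|\Delta_{jl}|^2}{s_j+s_l}
=\max_{L=L^\dag}\big\{2\tr(\Delta L)-\tr(\sigma L^2)\big\}.
\end{align*}
The variational formula gives
\begin{align}
\sigma\preceq K\sigma'&\ \Longrightarrow\
\|\Delta\|_{\sigma'}^2\leq K\|\Delta\|_\sigma^2,\label{eqn:F1}\\
-t\sigma\preceq\Delta\preceq t\sigma&\ \Longrightarrow\
\|\Delta\|_\sigma^2\leq t^2,\label{eqn:F2}
\end{align}
where~\eqref{eqn:F2} uses
$\tr(\Delta L)\leq t\tr(\sigma|L|)\leq t\tr(\sigma L^2)^{1/2}$.

For a channel $\E$, define $\F_\E(Y)=\|\E(Y)\|^2_{\E(\rho_0)}$. The quantum
Fisher information matrix $F_\E$ is the symmetric matrix with
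$x^\top F_\E x=\F_\E(\sum_ix_iX_i)$. An estimator $\hat\lambda$ is locally
unbiased if $\Ex_\lambda\hat\lambda=\lambda+o(|\lambda|)$. If it is obtained by
measuring $\E(\rho_\lambda)^{\otimes N}$, the quantum Cram\'er--Rao
bound~\cite{helstrom} gives
\begin{align}\label{eqn:CRB}
N\,\Ex_0|\hat\lambda|^2\geq\tr F_\E^{-1},
\end{align}
where the right-hand side is infinite if $F_\E$ is singular.

\subsection{Quantum Differential Privacy}
\begin{definition}[\cite{hirche,angrisani}]
For $\epsilon>0$, the set $\LDP_\epsilon$ consists of all channels
$\E:\L(\H)\to M_n$, with $n$ arbitrary, such that
$\E(\rho)\preceq e^\epsilon\E(\rho')$ for all states $\rho,\rho'$ on $\H$.
\end{definition}

Unlike~\cite{farokhi}, we do not require the output space to be $\H$; see
Remark~\ref{rem:output}. All output states of a private channel have the same
support, and we restrict the output space to it. We have
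\begin{align}\label{eqn:diff}
\E(\rho)-\E(\rho')\preceq(1-e^{-\epsilon})\E(\rho)\preceq(e^\epsilon-1)\E(\rho_0).
\end{align}

Call a completely positive map $\Phi:\L(\H)\to M_n$ an
\emph{$\epsilon$-likelihood map} if $\Phi(\rho_0)=I$ and
$\Phi(\rho)\preceq e^\epsilon\Phi(\rho')$ for all states $\rho,\rho'$. The next
lemma reduces upper bounds on Fisher information to such maps. It uses a
decomposition into spectral layers of the kind found in~\cite{vidick}.

\begin{lemma}\label{lem:flat}
For every $\E\in\LDP_\epsilon$, there are probabilities $\pi_k$ and
$\epsilon$-likelihood maps $\Phi_k:\L(\H)\to M_k$ such that
$\E'=\bigoplus_k\pi_k\Phi_k/k$ belongs to $\LDP_\epsilon$ and, for all Hermitian
$Y$,
\begin{align*}
\tfrac12\F_\E(Y)\leq\F_{\E'}(Y)=\sum_k\pi_k\,\tau(\Phi_k(Y)^2).
\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma=\E(\rho_0)$ be diagonal with entries $s_1\geq\dots\geq s_n$, and set
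$s_{n+1}=0$. Let $\Phi_k(Y)$ be the upper left $k\times k$ corner of
$\sigma^{-1/2}\E(Y)\sigma^{-1/2}$, and let $\pi_k=k(s_k-s_{k+1})$. Each $\Phi_k$
is an $\epsilon$-likelihood map. Since $\sum_{k\geq j}\pi_k/k=s_j$, the map $\E'$
preserves the trace, and
\begin{align*}
\F_{\E'}(Y)=\sum_k\pi_k\tau(\Phi_k(Y)^2)
=\sum_{j,l}\frac{|\E(Y)_{jl}|^2}{\max\{s_j,s_l\}}.
\end{align*}
The claim follows from $\max\{s_j,s_l\}\leq s_j+s_l$.
\end{proof}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

\begin{definition}[Sample Complexity]
Let $N_\alpha(\E)$ be the least $N$ for which some measurement of
$\E(\rho_\lambda)^{\otimes N}$ yields a locally unbiased estimator with
$\Ex_0|\hat\lambda|^2\leq\alpha$. The sample complexity curve of the model is
\begin{align*}
\N(\epsilon)=\limsup_{\alpha\to0}\ \alpha\inf_{\E\in\LDP_\epsilon}N_\alpha(\E).
\end{align*}
\end{definition}

If $\E(\rho_0)$ commutes with every $\E(X_i)$, then~\eqref{eqn:CRB} is
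asymptotically attained; see Lemma~\ref{lem:attain} in the appendix. The channel
$\E'$ of Lemma~\ref{lem:flat} has this property, so
\begin{align}\label{eqn:sandwich}
\inf_{\E\in\LDP_\epsilon}\tr F_\E^{-1}\leq\N(\epsilon)\leq
2\inf_{\E\in\LDP_\epsilon}\tr F_\E^{-1}.
\end{align}

Let $\mathcal{Q}$ be the set of positive semi-definite quadratic forms $Q$ on the
traceless block-diagonal Hermitian operators that satisfy $Q(\rho-\rho')\leq1$
for all block-diagonal states $\rho,\rho'$. Let $[Q]$ be the symmetric matrix
with $x^\top[Q]x=Q(\sum_ix_iX_i)$. The convex program in~\eqref{eqn:band} is
\begin{align*}
\Gamma=\inf_{Q\in\mathcal{Q}}\tr[Q]^{-1}\in(0,\infty).
\end{align*}
It is a quantum counterpart of the factorization programs in~\cite{enu}.

\begin{theorem}\label{thm:band}
For every $(m,d)$-model and every $\epsilon>0$,
\begin{align*}
\frac{\Gamma}{(e^\epsilon-1)^2}\leq\N(\epsilon)\leq
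9\Gamma\max\left\{\frac{1}{(1-e^{-\epsilon})^2},\min\{m,2d\}\right\}.
\end{align*}
Moreover, $\epsilon^2\N(\epsilon)\to\Gamma$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
\textit{Lower bound:} For $\E\in\LDP_\epsilon$, \eqref{eqn:F2}
and~\eqref{eqn:diff} show that $\F_\E/(e^\epsilon-1)^2\in\mathcal{Q}$. Now
apply~\eqref{eqn:sandwich}.

\textit{Upper bound:} Let $Q\in\mathcal{Q}$. Write $Q(Y)=|\tilde b(Y)|^2$ with
$\tilde b$ linear, and let $b$ be $\tilde b$ followed by the orthogonal
projection onto the span of the $\tilde b(X_i)$. We can write
$b(Y)=(\tr B_kY)_{k=1}^m$ with block-diagonal Hermitian $B_k$ chosen so that
$b(\rho_0)=0$. Then $|b(\rho)-b(\rho')|\leq1$ for all states. In particular,
$|b(\rho)|\leq1$, which means that $\|\sum_kx_kB_k\|\leq|x|$ for $x\in\R^m$.

Taking real and imaginary parts gives
$\sum_k|\langle\phi|B_k|\psi\rangle|^2\leq2$ for unit vectors $\phi,\psi$. Sum
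over an orthonormal basis $\phi$ of a block containing $\psi$. Together with
$\|B_k\|\leq1$, this yields
\begin{align*}
\Big\|\sum_kB_k^2\Big\|\leq\min\{m,2d\}.
\end{align*}

Fix Hermitian matrices $C_k$, and let $G_k$ be independent $n\times n$ GUE
matrices. By~\cite{ht05}, as $n\to\infty$, $\|\sum_kC_k\otimes G_k\|$ converges
almost surely to $\|\sum_kC_k\otimes(\ell_k+\ell_k^\dag)\|$, where the $\ell_k$
are the free creation operators. Since $\ell_j^\dag\ell_k=\delta_{jk}I$, the
limit is at most $2\|\sum_kC_k^2\|^{1/2}$. Apply this to $C_k=B_k^\top$ and to a
fine net of scalar coefficients. Centering and orthonormalizing the $G_k$ changes
them by $o(1)$ in norm. We obtain traceless Hermitian $A_k\in M_n$ with
$\tau(A_jA_k)=\delta_{jk}$,
\begin{align*}
\Big\|\sum_kx_kA_k\Big\|\leq3|x|,\quad
\Big\|\sum_kB_k^\top\otimes A_k\Big\|^2\leq9\min\{m,2d\}.
\end{align*}
Let $3t=\min\{1-e^{-\epsilon},\min\{m,2d\}^{-1/2}\}$ and
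\begin{align}\label{eqn:channel}
\E(Y)=\frac1n\Big(\tr(Y)I+t\sum_k\tr(B_kY)A_k\Big).
\end{align}
The Choi matrix $(I+t\sum_kB_k^\top\otimes A_k)/n$ is positive semi-definite, so
$\E$ is a channel. For states $\rho,\rho'$, we have $n\E(\rho')\succeq(1-3t)I$
and $n\E(\rho-\rho')\preceq3tI$. Hence
$\E(\rho)\preceq\E(\rho')/(1-3t)\preceq e^\epsilon\E(\rho')$. Since
$\E(\rho_0)=I/n$,
\begin{align}\label{eqn:realize}
F_\E=t^2[Q],
\end{align}
and Lemma~\ref{lem:attain} gives $\N(\epsilon)\leq t^{-2}\tr[Q]^{-1}$.

\textit{Exact constant:} As in the mechanisms of~\cite{yoshida} for classical
inputs, we now use outputs with two eigenvalues. Let the $A_k$ be traceless
anticommuting Hermitian unitaries. Then $\|\sum_kx_kA_k\|=|x|$ and
$\|\sum_kB_k^\top\otimes A_k\|\leq m$. If $1-e^{-\epsilon}\leq1/m$, the same
argument works with $t=1-e^{-\epsilon}$ and gives
$\N(\epsilon)\leq\Gamma/(1-e^{-\epsilon})^2$.
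\end{proof}

\begin{corollary}
If $m=1$ or $d\leq2$, then $\N(\epsilon)\asymp\Gamma\epsilon^{-2}$ on $(0,1]$. If
$m=1$, then $\Gamma=4/(\tr|X_1|)^2$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:band}. The operator
$2X_1/\tr|X_1|$ is a difference of states, so $Q(X_1)\leq(\tr|X_1|)^2/4$.
Equality holds for $Q(Y)=(\tr\Pi Y)^2$, where $\Pi$ projects onto the positive
eigenspaces of $X_1$.
\end{proof}

This recovers the scalar and classical scaling laws. The next model shows that
they do not extend further. It is a linear regression in which the label
describes the design and the qudit carries the response.

\begin{proposition}\label{prop:plateau}
For all $m\geq d\geq1$, there is an $(m,d)$-model with $\rho_0\succ0$ such that,
for every $0<\epsilon\leq d$,
\begin{align}
\tr F_\E&\lesssim\min\{d\epsilon^2,1\}
&&\text{for all }\E\in\LDP_\epsilon,\label{eqn:blockupper}\\
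mF_\E&\succeq c_0\min\{d\epsilon^2,1\}I
&&\text{for some }\E\in\LDP_\epsilon,\label{eqn:blocklower}
\end{align}
where $c_0>0$ is universal. In particular, $\N(\epsilon)\asymp m^2$ throughout
$d^{-1/2}\leq\epsilon\leq d$.
\end{proposition}

\begin{proof}
Let $B_1,\dots,B_m$ be independent $d\times d$ GUE matrices. By~\eqref{eqn:net},
there is a universal $C$ such that the event
$\mathcal{G}=\{\sup_{|x|=1}\|\sum_ix_iB_i\|\leq C\sqrt{m/d}\}$ has probability at
least $11/12$. By symmetry,
$\Ex[1_{\mathcal{G}}\tau(B_iB_j)]=\kappa\delta_{ij}$. Since
$\Ex[\tau(B_i^2)^2]\leq3$, the Cauchy--Schwarz inequality gives $\kappa\geq1/2$.

The mean of an integrable random vector is a convex combination of finitely many
of its values. We may therefore replace the Gaussian law by a finitely supported
one, with values $(B_i(z))_i$ and probabilities $p(z)>0$, that preserves these
expectations and all moments of order at most $2d$. The model is
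\begin{align*}
\rho_\lambda=\bigoplus_z\frac{p(z)}{d}\Big(I+\sum_i\lambda_iB_i(z)\Big).
\end{align*}
Its derivatives are linearly independent because $\Ex\tau(B_iB_j)=\delta_{ij}$.

\textit{Proof of~\eqref{eqn:blocklower}:} Let
$\tilde B_i=\frac{1}{2C}\sqrt{d/m}\bigoplus_z1_{\mathcal{G}}(z)B_i(z)$ and
$Q(Y)=\sum_i(\tr\tilde B_iY)^2$. We have $\|\sum_ix_i\tilde B_i\|\leq|x|/2$, so
$Q\in\mathcal{Q}$. Also, $[Q]=\kappa^2dI/(4C^2m)$. Now apply~\eqref{eqn:realize}.

\textit{Proof of~\eqref{eqn:blockupper}:} By Lemma~\ref{lem:flat}, it suffices to
bound $\sum_i\tau(V_i^2)$, where $V_i=\Phi(X_i)$ for an $\epsilon$-likelihood map
$\Phi$. If $\Phi_z$ is the restriction of $\Phi$ to block $z$, then
\begin{align*}
V_i=\Ex\Phi_z(B_i(z)/d),\quad\Ex\Phi_z(I/d)=I,
\end{align*}
and $e^{-\epsilon}I\preceq\Phi_z(\rho)\preceq e^\epsilon I$ for all states
$\rho$. Lemma~\ref{lem:bulk}(i) gives $\sum_i\tau(V_i^2)\lesssim1$. Since
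$\Ex B_i=0$, we may also replace $\Phi_z(Y)$ by $\Phi_z(Y)-\tr(Y)I$ without
changing $V_i$. Lemma~\ref{lem:bessel} then gives
$\sum_i\tau(V_i^2)\leq4d(e^\epsilon-1)^2$. These two bounds
imply~\eqref{eqn:blockupper}.

The last claim follows from~\eqref{eqn:sandwich} and
$\tr F^{-1}\geq m^2/\tr F$.
\end{proof}

Combinations of these models produce every curve that can occur. Call
$g:(0,1]\to(0,\infty)$ \emph{$q$-admissible} if $g$ is non-increasing,
$\epsilon^2g(\epsilon)$ is non-decreasing, and $\epsilon^2g(\epsilon)$ is
constant on $(0,q^{-1/2}]$.

\begin{theorem}\label{thm:curves}
Let $m,d\geq1$ and $q=\min\{m,d\}$.
\begin{enumerate}
\item[(a)] Every $(m,d)$-model satisfies $\N\asymp g$ on $(0,1]$ for some
$q$-admissible $g$.
\item[(b)] Every $q$-admissible $g$ satisfies $\N\asymp g$ on $(0,1]$ for some
$(m,d)$-model.
\end{enumerate}
The implied constants are universal and do not depend on $g$.
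\end{theorem}

\begin{proof}
\textit{Part (a):} Let $\epsilon\leq\delta\leq1$, $\E\in\LDP_\delta$, and
$t=(e^\epsilon-1)/(e^\delta-1)$. Define
$\E_t(Y)=t\E(Y)+(1-t)\tr(Y)\E(\rho_0)$. The operator $\E(\rho-\rho')$ is bounded
above by $(e^\delta-1)\E(\rho')$ and, by~\eqref{eqn:diff}, by
$(e^\delta-1)\E(\rho_0)$. It is thus bounded by $(e^\delta-1)\E_t(\rho')$. Hence
$\E_t\in\LDP_\epsilon$, and $F_{\E_t}=t^2F_\E$. By~\eqref{eqn:sandwich},
$\N(\epsilon)\leq8(\delta/\epsilon)^2\N(\delta)$. Set
\begin{align*}
g(\epsilon)=\inf_{q^{-1/2}\leq\delta\leq1}\N(\delta)\max\{1,\delta^2/\epsilon^2\}.
\end{align*}
This function is $q$-admissible. Since $\N$ is non-increasing, the preceding
bound gives $\N\leq8g$. To see that $g\lesssim\N$, take $\delta=\epsilon$ if
$\epsilon\geq q^{-1/2}$. Otherwise take $\delta=q^{-1/2}$, for which
Theorem~\ref{thm:band} gives
$\delta^2\N(\delta)\lesssim\Gamma\lesssim\epsilon^2\N(\epsilon)$.

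\textit{Part (b):} Let $\varphi=g^{-1/2}$. Then $\varphi$ is non-decreasing,
$\varphi(\epsilon)/\epsilon$ is non-increasing, and $\varphi$ is linear on
$(0,q^{-1/2}]$. We discretize $\varphi$ as is customary in interpolation
theory~\cite{bk}. For $\delta\in\D_0=\{k^{-1/2}:k=1,\dots,q\}$, let
\begin{align*}
\psi_\delta(\epsilon)=\varphi(\delta)\min\{1,\epsilon/\delta\}
=\frac{\varphi(\delta)}{\delta}\min\{\delta,\epsilon\}.
\end{align*}
Then $\max_{\delta\in\D_0}\psi_\delta\geq\varphi/2$. Indeed, take
$\delta=q^{-1/2}$ if $\epsilon\leq q^{-1/2}$, and take
$\delta\in[\epsilon/2,\epsilon]$ otherwise.

We thin out $\D_0$ in two steps. First, for each integer $j$, keep only the
smallest point with $\varphi(\delta)\in[2^j,2^{j+1})$. Second, among the
remaining points, keep for each $j$ only the largest one with
$\varphi(\delta)/\delta\in[2^j,2^{j+1})$. Call the resulting set $\D$. By the two
formulas for $\psi_\delta$, each step reduces the maximum by a factor of at most
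two. Comparison with geometric series gives
\begin{align*}
\sum_{\delta\in\D,\,\delta\leq\epsilon}\varphi(\delta)\leq4\varphi(\epsilon),
\qquad
\sum_{\delta\in\D,\,\delta>\epsilon}\frac{\varphi(\delta)}{\delta}
\leq\frac{4\varphi(\epsilon)}{\epsilon}.
\end{align*}
Consequently,
\begin{align}\label{eqn:discrete}
\frac{\varphi}{8}\leq\max_{\delta\in\D}\psi_\delta\leq
\sum_{\delta\in\D}\psi_\delta\leq8\varphi.
\end{align}

For $\delta\in\D$, let $\rho_0^\delta$ and $X_i^\delta$ describe the model of
Proposition~\ref{prop:plateau} with $m$ parameters and block size
$\delta^{-2}\leq q$. Define an $(m,d)$-model by
\begin{align*}
\rho_\lambda=\bigoplus_{\delta\in\D}\Big(\frac{\rho_0^\delta}{|\D|}
+m\varphi(\delta)\sum_i\lambda_iX_i^\delta\Big).
\end{align*}
Let $\E\in\LDP_\epsilon$ with $\epsilon\leq1$. Its restriction to each summand is
private, and $\E(\rho_0^\delta)\preceq e\,\E(\rho_0)$. The triangle inequality,
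\eqref{eqn:F1}, \eqref{eqn:blockupper}, and~\eqref{eqn:discrete} give
\begin{align*}
(\tr F_\E)^{1/2}\lesssim m\sum_{\delta\in\D}\psi_\delta(\epsilon)
\lesssim m\varphi(\epsilon).
\end{align*}
Hence $\tr F_\E^{-1}\geq m^2/\tr F_\E\gtrsim g(\epsilon)$.

Conversely, choose $\delta\in\D$ with
$\psi_\delta(\epsilon)\geq\varphi(\epsilon)/8$. Measure which summand is
occupied, replace the state by $\rho_0^\delta$ unless the outcome is $\delta$,
and apply the channel from~\eqref{eqn:blocklower}. The resulting channel is
private and has $F_\E\succeq c_0m\psi_\delta(\epsilon)^2I$. Thus
$\tr F_\E^{-1}\lesssim g(\epsilon)$, and~\eqref{eqn:sandwich} completes the
proof.
\end{proof}

For example, for each $s\in[0,2]$, some model has
$\N(\epsilon)\asymp\epsilon^{-s}$ on $[q^{-1/2},1]$. Other models alternate
between flat stretches and inverse-square stretches.

\begin{remark}\label{rem:output}
A labeled model is also a model on one qudit of dimension $\dim\H$. Taking $d=m$
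shows that the curves of $m$-parameter qudit models of unrestricted dimension
are, up to universal constants, exactly the $m$-admissible functions. Part (b)
also holds under the convention of~\cite{farokhi} that the output space is $\H$.
The output dimension $n$ in~\eqref{eqn:channel} does not depend on $\epsilon$,
so it suffices to adjoin an independent uniform label that makes $\dim\H$ exceed
all the output dimensions used.
\end{remark}

We next ask whether one can find out where a given model lies
within~\eqref{eqn:band}. Fix $d$ and $\epsilon$. A \emph{$K$-approximation
algorithm} receives an $(m,d)$-model
$\rho_\lambda=\rho_0+\sum_i\lambda_iX_i$ with entries in
$\mathbb{Q}+i\mathbb{Q}$, for any $m$ and any number of labels. It must halt and
return a rational $\tilde N$ with $\tilde N\leq\N(\epsilon)\leq K\tilde N$. Its
running time is unrestricted.

\begin{theorem}\label{thm:compute}
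There are universal constants $c,C>0$ such that the following holds for every
fixed $d\geq1$ and $\epsilon\in(0,1]$. A $K$-approximation algorithm exists for
$K=C(1+d\epsilon^2)$. None exists for $K\leq c\,d\epsilon^2$, even if $\rho_0$
is required to be maximally mixed.
\end{theorem}

\begin{proof}
The value $\Gamma$ is defined by a first-order formula over the reals, so it can
be computed to any precision by quantifier elimination. The first claim thus
follows from Theorem~\ref{thm:band}.

For the second claim, we may assume that $d\geq2$ is a power of two, at the cost
of reducing $c$. Given a Turing machine, we construct a model whose best weighted
Fisher information is $\gtrsim d\epsilon^2$ if the machine halts and $\lesssim1$
otherwise. Rational numbers that depend only on $d$ and $\epsilon$ can be built
into the reduction.

\textit{The model:} Let $\beta=\beta_d$ be as in Lemma~\ref{lem:bulk}, and fix a
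rational $0<\delta\leq\beta^2/(900d^4)$. Apply Lemma~\ref{lem:game} to the
machine to obtain $\X$, $\A$, and $W$. We use the notation
$\langle\cdot,\cdot\rangle$ and $\omega$ introduced before that lemma.

The labels are the pairs $(x,U)$, where $x\in\X$ and $U=(U_a)_{a\in\A}$ is a
tuple of elements of the Clifford group $\mathcal{C}$ of $\mathbb{C}^d$, taken
modulo phases. Let $P$ range over the $d^2-1$ non-identity Pauli matrices. Define
$Y_{xaP}$ to equal
\begin{align*}
|\mathcal{C}|^{-|\A|}\,U_aPU_a^\dag/d
\end{align*}
in each block $(x,U)$ and to vanish in the blocks $(x',U)$ with $x'\neq x$.

For uniformly random $U$, the matrix $U_aPU_a^\dag$ is a uniformly random
non-identity Pauli matrix with a uniformly random sign. For $P\neq P'$,
\begin{align}\label{eqn:design}
\Ex\big[U_aPU_a^\dag\otimes U_aP'U_a^\dag\big]=0.
\end{align}
To see this, multiply $U_a$ on the right by a Pauli matrix that commutes with
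exactly one of $P$ and $P'$. The random matrices $U_aPU_a^\dag$ are orthonormal
for the inner product $\Ex\tau(BB')$. Hence the $Y_{xaP}$ are linearly
independent, and their entries lie in $\mathbb{Q}+i\mathbb{Q}$. Take them as the
derivatives of a model with $\rho_0$ maximally mixed, and set
\begin{align*}
S(\E)=\tr(\widehat WF_\E),\qquad\widehat W=W\otimes I_{d^2-1}/|\X|.
\end{align*}

\textit{The machine halts:} Let $\Pi_{xa}\in M_n$ be the projective measurements
from Lemma~\ref{lem:game}. Let $f_1,\dots,f_d\in M_{2^d}$ be fermionic
annihilation operators, and let $\Lambda(Y)=\sum_{j,k}Y_{jk}f_j^\dag f_k$. This
map is a basis-independent version of unary encoding~\cite{rappor}. Its Choi
matrix $\sum_{j,k}E_{jk}\otimes f_j^\dag f_k$ is positive semi-definite. It sends
a pure state to the occupation operator of the corresponding mode, which is a
projection of normalized trace $1/2$.

Let $t=\tanh(\epsilon/2)\geq\epsilon/3$. The channel $\E$ measures the label and
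maps an operator $Y$ in block $(x,U)$ to
\begin{align*}
\frac{1}{n2^d}\Big((1-t)\tr(Y)I+2t\sum_b\Pi_{xb}\otimes\Lambda(U_b^\dag YU_b)\Big).
\end{align*}
It preserves the trace, and every output state lies between $(1-t)I/(n2^d)$ and
$(1+t)I/(n2^d)$. Thus $\E\in\LDP_\epsilon$. For $b\neq a$, we have
$\Ex[U_b^\dag U_aPU_a^\dag U_b]=0$, so
\begin{align*}
\E(Y_{xaP})=\frac{2t}{n2^d}\,\Pi_{xa}\otimes\frac{\Lambda(P)}{d}.
\end{align*}
In an eigenbasis of $P$, the operator $\Lambda(P)$ is a balanced signed sum of
$d$ occupation numbers, which are independent fair bits under $\tau$. Therefore
$\tau(\Lambda(P)^2)=d/4$. By~\eqref{eqn:F1},
\begin{align}\label{eqn:yes}
S(\E)\geq\frac{4t^2}{1+t}\cdot\frac{d^2-1}{4d}\,\langle\Pi,W\Pi\rangle
\geq\frac{t^2d}{8}\geq\frac{d\epsilon^2}{72}.
\end{align}

\textit{The machine does not halt:} Let $\E\in\LDP_\epsilon$. By
Lemma~\ref{lem:flat}, some $\epsilon$-likelihood map $\Phi$ satisfies
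\begin{align*}
S(\E)\leq2\sum_P\langle V^P,WV^P\rangle,
\end{align*}
where $V^P_{xa}=\Phi(Y_{xaP})=\Ex\,\Phi_{x,U}(U_aPU_a^\dag/d)$ and $\Phi_{x,U}$
is the restriction of $\Phi$ to block $(x,U)$. Since $\Phi(\rho)\preceq eI$ for
all states, Lemma~\ref{lem:bessel} gives, for every $x$,
\begin{align}\label{eqn:row}
\sum_{a,P}(V^P_{xa})^2\preceq4e^2dI\preceq30dI.
\end{align}
Let $\gamma=(1-d^{-2})^{1/2}$. By functional calculus, write
$V^P_{xa}=V^{P,0}_{xa}+V^{P,+}_{xa}-V^{P,-}_{xa}$. The first term retains the
eigenvalues of modulus at most $\beta/\gamma$. The other two are the positive and
negative parts of the rest.

For the large parts, $0\preceq V^{P,\pm}_{xa}\preceq(V^P_{xa})^2/\beta$.
By~\eqref{eqn:row}, $\sum_aV^{P,\pm}_{xa}\preceq(30d/\beta)I$. Since
$\omega(W)\leq\delta$,
\begin{align*}
\langle V^{P,\pm},WV^{P,\pm}\rangle\leq\delta(30d/\beta)^2\leq d^{-2}.
\end{align*}

For the small part, fix $x$, take additional independent uniform signs
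$\zeta_{aP}$, and let $B_{aP}=\gamma U_aPU_a^\dag+\zeta_{aP}I/d$. These matrices
have norm at most two, and they form independent and identically distributed
groups indexed by $a$. By~\eqref{eqn:design} and the sentence before it, they
have the means and covariances of independent GUE matrices. Also,
$\Ex\,\Phi_{x,U}(B_{aP}/d)=\gamma V^P_{xa}$. Lemma~\ref{lem:bulk}(ii) gives
$\sum_{a,P}\|V^{P,0}_{xa}\|_\tau^2\leq C_1/\gamma^2\leq2C_1$. Since $W\preceq I$,
we get $\sum_P\langle V^{P,0},WV^{P,0}\rangle\leq2C_1$. Combining the three
parts,
\begin{align}\label{eqn:no}
S(\E)\leq2\cdot3\,(2C_1+2)=:C_2 .
\end{align}

\textit{From Fisher information to sample complexity:} Let $m$ be the number of
parameters. By exhaustive search, find a rational square matrix $T$ with
$\widehat W\preceq TT^\top\preceq2\widehat W$. Change parameters so that $F_\E$
is replaced by $T^\top F_\E T$. From now on,
$S(\E)\leq\tr F_\E\leq2S(\E)$. Fix a rational
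$h\in[d\epsilon^2/144,d\epsilon^2/72]$. A depolarizing channel with enough noise
is private and has a positive definite Fisher matrix $F_0$. From it we can
compute a rational $0<f\leq h/m$ with $F_0\succeq fI$.

Let $\mathcal{K}$ be the finite set of real positive definite $m\times m$
matrices with entries in $\frac{f}{4m}\mathbb{Z}$ and trace in $[h/2,h]$. For
$G\in\mathcal{K}$, change parameters once more so that the Fisher matrix becomes
$G^{-1}F_\E G^{-1}$, and let $\N_G$ be the resulting value of $\N(\epsilon)$.
By~\eqref{eqn:sandwich}, $\N_G$ lies between $\inf_\E\tr(GF_\E^{-1}G)$ and twice
this number.

If the machine does not halt, the Cauchy--Schwarz inequality and~\eqref{eqn:no}
give, for all $G\in\mathcal{K}$,
\begin{align*}
\N_G\geq\inf_\E\frac{(\tr G)^2}{\tr F_\E}\geq\frac{h^2}{8C_2}.
\end{align*}

If it halts, \eqref{eqn:yes} provides a private channel whose Fisher matrix $F_1$
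has $\tr F_1\geq h$. Choosing between this channel and the depolarizing one by a
fair coin, which is included in the output, gives a private channel with Fisher
matrix $F=(F_0+F_1)/2$. Let $G_1=hF_1/(2\tr F_1)$. Round the entries of
$G_1+fI/4$ symmetrically to the nearest points of $\frac{f}{4m}\mathbb{Z}$. The
result $G$ satisfies
\begin{align*}
G_1+fI/8\preceq G\preceq G_1+3fI/8\preceq F.
\end{align*}
Hence $G\in\mathcal{K}$ and $\N_G\leq2\tr(GF^{-1}G)\leq2\tr G\leq2h$.

Suppose that a $K$-approximation algorithm exists with $K<h/(16C_2)$, and run it
for every $G\in\mathcal{K}$. The machine halts if and only if some output is at
most $2h$. This decides the halting problem, which is impossible.
\end{proof}

\begin{corollary}
Fix $d$ and $\epsilon\in(0,1]$ with $e^\epsilon$ rational. No algorithm can
compute, from a model as in Theorem~\ref{thm:compute}, an output dimension that
suffices to come within a factor $c\,d\epsilon^2/4$ of $\N(\epsilon)$.
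\end{corollary}

\begin{proof}
For a given output dimension, $\inf\tr F_\E^{-1}$ can be computed within a factor
of two by quantifier elimination. By~\eqref{eqn:CRB} and~\eqref{eqn:sandwich},
this infimum would lie between $\N(\epsilon)/2$ and
$c\,d\epsilon^2\N(\epsilon)/4$. This contradicts Theorem~\ref{thm:compute}.
\end{proof}

\section{Conclusions}\label{sec:conc}
For locally unbiased estimation at high accuracy, the inverse-square law holds
for every model up to the budget $\min\{m,d\}^{-1/2}$, and a convex program
determines the cost there. Between that budget and $\epsilon=1$, two monotonicity
conditions are the only constraints on the cost, up to universal constants. For
fixed $d$ and $\epsilon\leq1$, the worst-case approximation factor of the same
program is optimal among all algorithms, again up to a constant.

Our constructions use large classical labels. We do not know whether
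Theorem~\ref{thm:curves}(b) holds for a single qudit of dimension exactly $d$.
The classification of curves for $\epsilon>1$, and the corresponding questions
for approximate privacy, are also not settled here.

\appendix[Useful Lemmas]

\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

The first lemma is a special case of known attainability results~\cite{ragy}. We
give a proof that produces exactly locally unbiased estimators.

\begin{lemma}\label{lem:attain}
If $\sigma=\E(\rho_0)\succ0$ commutes with every $\E(X_i)$ and $F_\E$ is
invertible, then $\limsup_{\alpha\to0}\alpha N_\alpha(\E)\leq\tr F_\E^{-1}$.
\end{lemma}

\begin{proof}
Let $L_i=\sigma^{-1}\E(X_i)$ and $K_i=\sum_j(F_\E^{-1})_{ij}L_j$. On $N$ copies,
let $\bar L_i$ and $\bar K_i$ be the sums of the single-copy operators divided by
$\sqrt N$. The functional $\phi=\tr(\sigma^{\otimes N}\cdot)$ is a trace on the
algebra that they generate. It satisfies $\phi(\bar K_i)=0$,
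$\phi(\bar L_j\bar K_i)=\delta_{ij}$, and
$\sum_i\phi(\bar K_i^2)=\tr F_\E^{-1}$.

Measure $\bar K_1,\dots,\bar K_m$ in turn, with Kraus operators
$(2\pi s^2)^{-1/4}\exp(-(y_k-\bar K_k)^2/(4s^2))$. Averaged over its outcome, the
$k$-th measurement acts on observables as
$\D_k(Z)=\Ex\,e^{ig\bar K_k}Ze^{-ig\bar K_k}$, where $g$ is a centered Gaussian
of variance $1/(4s^2)$. These maps preserve $\phi$ and contract the norm
$\phi(Z^\dag Z)^{1/2}$. Hence $\Ex_0y=0$ and
$\Ex_0|y|^2=\tr F_\E^{-1}+ms^2$.

Single-copy commutators have mean zero, so $[\bar K_k,\bar K_i]$ is
$O(N^{-1/2})$ in this norm. The same then holds for $\D_k(\bar K_i)-\bar K_i$.
Thus the Jacobian $M$ of $\lambda\mapsto\Ex_\lambda y$ at zero satisfies
\begin{align*}
M_{ij}=\sqrt N\,\phi\big(\bar L_j\,\D_1\cdots\D_{i-1}(\bar K_i)\big)
=\sqrt N\,(\delta_{ij}+o(1)).
\end{align*}
The estimator $\hat\lambda=M^{-1}y$ is locally unbiased, and
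$N\Ex_0|\hat\lambda|^2\to\tr F_\E^{-1}+ms^2$. Finally, let $s\to0$.
\end{proof}

In the next two lemmas, all random objects are defined on one finite probability
space. The random map may depend on the random matrices in any way.

\begin{lemma}\label{lem:bessel}
Let $B_i\in M_d$ be random Hermitian matrices with
$\Ex\tau(B_iB_j)=\delta_{ij}$. Let $\Phi:M_d\to M_n$ be a random
Hermiticity-preserving linear map with $\|\Phi(\rho)\|\leq K$ for all states
$\rho$. Then $V_i=\Ex\Phi(B_i/d)$ satisfies $\sum_iV_i^2\preceq4dK^2I$.
\end{lemma}

\begin{proof}
Let $J$ be the Choi matrix of $\Phi$. Expanding
$\Ex(\tau\otimes{\rm id})[(J-\sum_iB_i^\top\otimes V_i)^2]\succeq0$
with~\eqref{eqn:choi} gives
\begin{align*}
\sum_iV_i^2\preceq\frac1d\,\Ex\sum_{j,k}\Phi(E_{jk})\Phi(E_{jk})^\dag.
\end{align*}
The Hermitian and anti-Hermitian parts of $E_{jk}$ have trace norm at most one,
so $\|\Phi(E_{jk})\|\leq2K$.
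\end{proof}

For designs that resemble GUE matrices, complete positivity removes the factor
$d$ from the trace of this bound. This fact drives both
Theorem~\ref{thm:curves} and Theorem~\ref{thm:compute}.

\begin{lemma}\label{lem:bulk}
There are a universal constant $C_1$ and numbers $\beta_d>0$, depending only on
$d$, with the following property. Let $(B_i)$ be a finite family of random
Hermitian $d\times d$ matrices, and assume one of the following.
\begin{enumerate}
\item[(i)] The joint moments of order at most $2d$ are those of independent GUE
matrices, and $\beta=\infty$.
\item[(ii)] The joint moments of order at most two are those of independent GUE
matrices, $\|B_i\|\leq2$, the family consists of independent and identically
distributed groups of at most $d^2$ matrices, and $\beta=\beta_d$.
\end{enumerate}
Let $\Phi:M_d\to M_n$ be a random completely positive map with
$\Ex\Phi(I/d)\preceq eI$ and $\Phi(\rho)\preceq e^dI$ for all states $\rho$. Let
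$V_i=\Ex\Phi(B_i/d)$, and obtain $K_i$ from $V_i$ by setting the eigenvalues of
modulus greater than $\beta$ to zero. Then $\sum_i\tau(K_i^2)\leq C_1$.
\end{lemma}

\begin{proof}
\textit{A moment bound:} We first show that there is a universal $C_0\geq1$ such
that
\begin{align}\label{eqn:moment}
\|\Ex H^{2d}\|\leq C_0^{2d},\qquad H=\sum_iB_i^\top\otimes A_i,
\end{align}
for all Hermitian $A_i$ with $\sum_iA_i^2\preceq I$ and $\|A_i\|\leq\beta$. The
Gaussian case follows~\cite{ht99,buchholz}.

Let $\pi$ be a partition of $\{1,\dots,2d\}$ without singletons. Write
$a\sim\pi$ if the indices $a_1,\dots,a_{2d}$ are constant on each block of $\pi$.
If the $M_{l,a}$ are Hermitian and $\sum_aM_{l,a}^2\preceq I$ for each $l$, then
\begin{align}\label{eqn:partition}
\Big\|\sum_{a\sim\pi}M_{1,a_1}\cdots M_{2d,a_{2d}}\Big\|\leq1,
\end{align}
and the bound improves to $\max_{l,a}\|M_{l,a}\|$ if $\pi$ is not a pairing. To
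see this, give each block of $\pi$ an auxiliary register. The sum is then a
product of $2d$ operators. The $l$-th factor is $\sum_aM_{l,a}\otimes\langle a|$
if $l$ is first in its block, $\sum_aM_{l,a}\otimes|a\rangle$ if it is last, and
$\sum_aM_{l,a}\otimes|a\rangle\langle a|$ otherwise. Factors of the first two
kinds have norm at most one. A factor of the third kind has norm
$\max_a\|M_{l,a}\|\leq1$.

The transpose of a GUE matrix is a GUE matrix. In case (i), Wick's formula
therefore gives
\begin{align}\label{eqn:wick}
\Ex H^{2d}=\sum_{\text{pairings }\pi}w_\pi\,I\otimes
\sum_{i\sim\pi}A_{i_1}\cdots A_{i_{2d}}.
\end{align}
Here $w_\pi=d^{-2\,{\rm genus}(\pi)}>0$, and $\sum_\pi w_\pi=\Ex\tau(G^{2d})$ for
one GUE matrix $G$. Integrating~\eqref{eqn:net} with $m=1$ shows that
$\Ex\|G\|^{2d}\leq C^{2d}$ for a universal $C$. By~\eqref{eqn:partition}, the
right-hand side of~\eqref{eqn:wick} has norm at most $C^{2d}$.

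In case (ii), write $i=(a,j)$, where $a$ indexes the groups. Expand the entries
of $\Ex H^{2d}$ by the moment--cumulant formula for the entries of the $B_i$.
First cumulants vanish, as do cumulants that involve different groups. The
remaining cumulants do not depend on $a$. The pairings contribute exactly the
right-hand side of~\eqref{eqn:wick}. The other partitions contribute terms
\begin{align*}
R_{\pi,j_1,\dots,j_{2d}}\otimes
\sum_{a\sim\pi}A_{(a_1,j_1)}\cdots A_{(a_{2d},j_{2d})},
\end{align*}
where $\pi$ has no singleton and is not a pairing. The number of these terms and
the norms of the matrices $R_{\pi,j_1,\dots,j_{2d}}\in M_d$ are bounded in terms
of $d$ alone. Each sum over $a$ has norm at most $\beta$. We can thus choose
$\beta_d$ so that the total contribution has norm at most one. This
proves~\eqref{eqn:moment} with $C_0=C+1$.

\textit{Using complete positivity:} Let $v=\sum_i\tau(K_i^2)$, $b=3C_0$, and
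$t=1/(8b)$. Define
\begin{align*}
T=\Big(I+t^2\sum_iK_i^2\Big)^{1/2},\qquad A_i=tT^{-1}K_iT^{-1}.
\end{align*}
Since $T\succeq I$, we have $\|A_i\|\leq\beta$ and
$\sum_iA_i^2\preceq T^{-1}(T^2-I)T^{-1}\preceq I$. Hence~\eqref{eqn:moment}
applies.

The Choi matrix $J$ of $\Phi$ is positive semi-definite, so it is at most $d$
times its block diagonal. Thus $0\preceq J\preceq de^dI$. Write $T$ also for
$I\otimes T$. By~\eqref{eqn:choi},
\begin{align*}
\Ex\tau(JTHT)&=t\sum_i\tau(V_iK_i)=tv,\\
\Ex\tau(JT^2)&=\tau(\Ex\Phi(I/d)\,T^2)\leq e\,\tau(T^2).
\end{align*}
Using $H\preceq bI+b(H/b)^{2d}$ and~\eqref{eqn:moment}, we obtain
\begin{align*}
tv\leq b\,(e+de^d9^{-d})\,\tau(T^2)\leq4b(1+t^2v)=4b+tv/2.
\end{align*}
Therefore $v\leq64b^2=:C_1$.
\end{proof}

The last lemma puts $\mathrm{MIP}^*=\mathrm{RE}$ in the form needed for
Theorem~\ref{thm:compute}. For finite sets $\X$ and $\A$, consider arrays
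$v=(v_{xa})_{x\in\X,a\in\A}$ of Hermitian matrices of a common size, with inner
product
\begin{align*}
\langle v,v'\rangle=\frac{1}{|\X|}\sum_{x,a}\tau(v_{xa}v'_{xa}).
\end{align*}
A real matrix $W$ acts by $(Wv)_{xa}=\sum_{y,b}W_{xa,yb}v_{yb}$. Call $v$
\emph{feasible} if every $v_{xa}\succeq0$ and $v_x=\sum_av_{xa}$ satisfies
$\|v_x\|_\tau\leq1$ for every $x$. Let $\omega(W)$ be the supremum of
$\langle v,Wv\rangle$ over feasible arrays of all sizes. Relaxations of this type
appear in~\cite{dsv,sv}. The product argument below follows~\cite{dsv}, and
mixing with the identity is a form of the smoothing in~\cite{khot}.

\begin{lemma}\label{lem:game}
For each rational $\delta>0$, there is an algorithm that maps a Turing machine to
finite sets $\X,\A$ and a rational symmetric matrix $0\prec W\preceq I$ with the
following properties. If the machine halts, there are finite-dimensional
projective measurements $(\Pi_{xa})_{a\in\A}$, $x\in\X$, with
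$\langle\Pi,W\Pi\rangle\geq1/3$. If it does not halt, then
$\omega(W)\leq\delta$.
\end{lemma}

\begin{proof}
By~\cite{mip}, one can compute from the machine a two-player game, with $k$
questions and $L$ answers, that has the following properties. If the machine does
not halt, every finite-dimensional entangled strategy wins with probability at
most $1/2$. If it halts, there is a perfect finite-dimensional synchronous
strategy. By~\cite{paulsen}, the latter can be taken to have answer probabilities
$\tau(\Pi_{xa}\Pi_{yb})$ for projective measurements $(\Pi_{xa})_a$. We count all
answers as winning on question pairs that are never asked.

\textit{A small gap:} Define a rational symmetric matrix $W_0$ by
\begin{align*}
(2L+2)k^2\langle v,W_0v\rangle={}&\sum_{\rm win}\|v_{xa}+v_{yb}\|_\tau^2\\
&+\sum_{\rm lose}\big(\|v_{xa}\|_\tau^2+\|v_{yb}\|_\tau^2\big),
\end{align*}
where the sums run over the winning and the losing tuples $(x,y,a,b)$. Then
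$0\preceq W_0\preceq2I$ and
\begin{align*}
\langle v,W_0v\rangle=\frac{L\langle v,v\rangle}{L+1}
+\frac{1}{(L+1)k^2}\sum_{x,y}w_{xy},
\end{align*}
where $w_{xy}$ is the sum of $\tau(v_{xa}v_{yb})$ over the winning answers to
$(x,y)$. If the machine halts, then
$\langle\Pi,W_0\Pi\rangle=\langle\Pi,\Pi\rangle=1$.

Let $\eta=1/(32(L+1)k^4)$. We claim that $\omega(W_0)\leq1-\eta$ if the machine
does not halt. A feasible $v$ has $\langle v,v\rangle\leq1$ and
$w_{xy}\leq\tau(v_xv_y)\leq1$. Suppose that $\langle v,W_0v\rangle>1-\eta$. Then
$w_{xy}\geq1-1/(32k^2)$ for all $x,y$, and so $\|v_x-v_y\|_\tau\leq1/(4k)$. Fix a
question $x_0$ and let
\begin{align*}
u=v_{x_0}+\sum_x(v_x-v_{x_0})_+ .
\end{align*}
Then $\|u\|_\tau\leq5/4$ and $u\succeq v_x$ for all $x$. Hence
$v_{xa}=u^{1/2}M_{xa}u^{1/2}$ with $M_{xa}\succeq0$ and $\sum_aM_{xa}\preceq I$.
Complete each family $(M_{xa})_a$ to a measurement by enlarging one element. Let
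the players share the normalized vectorization of $u$ and use these measurements
and their transposes. They answer $(a,b)$ to $(x,y)$ with probability at least
$\tau(v_{xa}v_{yb})/\|u\|_\tau^2$. They therefore win with probability at least
$\frac{31}{32}\cdot\frac{16}{25}>\frac12$, which proves the claim.

\textit{Products:} Suppose that
\begin{align}\label{eqn:nonneg}
\langle v,W'v\rangle=\sum_{j=1}^R\Big\|\sum_{x,a}c_{jxa}v_{xa}\Big\|_\tau^2,
\qquad c_{jxa}\geq0.
\end{align}
Then $\omega(W''\otimes W')\leq\omega(W'')\omega(W')$ for every $W''\succeq0$.
Indeed, given a feasible array $v_{(y,x),(b,a)}$, let
\begin{align*}
\tilde v_{yb}=\sqrt R\,\bigoplus_{j=1}^R\sum_{x,a}c_{jxa}v_{(y,x),(b,a)}\succeq0.
\end{align*}
We have $\langle v,(W''\otimes W')v\rangle=\langle\tilde v,W''\tilde v\rangle$.
For each $y$, the number $\|\sum_b\tilde v_{yb}\|_\tau^2$ is the value
of~\eqref{eqn:nonneg} at the feasible array $(\sum_bv_{(y,x),(b,a)})_{x,a}$. It
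is thus at most $\omega(W')$, and the inequality follows by rescaling $\tilde v$.

\textit{Amplification:} Choose an even $s\geq2$ with $e^{-\eta s/2}\leq\delta$,
and let $r=s^2/2$. Define
\begin{gather*}
W_1=I+(W_0-I)/s,\qquad W_2=W_1^{\otimes r},\\
W=W_2(I+W_2)^{-1}.
\end{gather*}
The sets $\X$ and $\A$ consist of the $r$-tuples of questions and of answers. The
matrix $W$ is rational, $0\prec W\preceq I$, and $W\preceq W_2$. The matrix $W_1$
has the form~\eqref{eqn:nonneg} because $I$ and $W_0$ do. If the machine does not
halt, then
\begin{align*}
\omega(W)\leq\omega(W_1)^r\leq(1-\eta/s)^r\leq\delta.
\end{align*}

If it halts, then $(W_0-I)\Pi$ is orthogonal to $\Pi$ and has norm at most one.
The product measurements $\Pi'=\Pi^{\otimes r}$ therefore satisfy
$\langle\Pi',W_2\Pi'\rangle=1$ and
$\langle\Pi',W_2^2\Pi'\rangle\leq(1+s^{-2})^r\leq2$. By the Cauchy--Schwarz
inequality,
\begin{align*}
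1\leq\langle\Pi',W\Pi'\rangle\,\langle\Pi',(W_2+W_2^2)\Pi'\rangle
\leq3\langle\Pi',W\Pi'\rangle.
\end{align*}
Thus $\Pi'$ has the required property.
\end{proof}

\end{document}
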